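# Certificate-Sensitive Heuristic Search Value Iteration for Discounted zero-sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Heuristic search aims at solving a game from its initial state while examining few other states. For finite discounted zero-sum stochastic games, the convergence theorem of zsSG-HSVI gives a bound exponential in the horizon, however few states need examining. We measure a game by the size $c$ of a *certificate*, that is, of the sets of states that suffice to bound its value. We show that zsSG-HSVI may need exponentially many trials when $c=3$, and repair it by adding random trajectories in which only one player is optimistic. Assume a discount factor $\gamma$, at most $K$ actions per player, uniformly improvable initial bounds at distance $W$, and a certificate of size $c$ for accuracy $\epsilon-\eta$, with $\eta>0$. The new algorithm always returns valid $\epsilon$-close bounds at the initial state. Its expected number of rounds, of three trajectories each, is at most**

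$$\frac{4cW}{(1-\gamma)^2\eta}\,\max(1,\gamma K)^{\min(c,D)},\qquad D=\Big\lceil\log_\gamma\frac{\eta}{2W}\Big\rceil .$$

**This depends neither on the number of states nor on the number of successors, and the earlier bound still holds on every run. For $K\ge2$, $c\ge6$ and $\epsilon\le\gamma^5W/2$, we prove a worst-case lower bound for all zero-error algorithms that matches it up to a factor polynomial in $K$, $D$, $1/\gamma$ and $1/(1-\gamma)$.**

## I. Introduction

A heuristic search algorithm is given an initial state and bounds on the optimal value function, and uses them to avoid most of the state space. Buffet, Dibangoye, Saffidine and Thomas [1] brought this approach to discounted two-player zero-sum stochastic games (zs-SGs). Their algorithm, zsSG-HSVI, adapts Heuristic Search Value Iteration [2] by generating trajectories along which both players are optimistic. Their main theorem [1, Th. 1] establishes that the gap at the initial state falls to $\epsilon$ in finite time, and its proof bounds the number of trials by

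$$\frac{\beta^{\delta_{\max}}-1}{\beta-1},\qquad \delta_{\max}=\lceil\log_\gamma(\epsilon/W)\rceil . \tag{1}$$

Here $\beta$ bounds the number of successors of a state and $W$ is the largest initial gap. The base $\beta$ counts the choices of both players and of chance, and the heuristics enter only through $W$.

We ask how much search is needed when the heuristics are good enough that $c$ well-chosen states would settle the problem. We consider finite games with uniformly improvable heuristics, as in [1], and require these states to achieve a slightly better accuracy $\epsilon-\eta$. With $D$ as in the abstract, write

$$\lambda=\max(1,\gamma K),\qquad h=\min(c,D).$$

Our main result (Theorem 1) concerns a randomized variant of zsSG-HSVI, called *Probe-HSVI*. Its number of rounds never exceeds (1), and is at most $4cW\lambda^h/((1-\gamma)^2\eta)$ in expectation. The base of the exponential thus counts the actions of one player only, and the exponent is at most $c$. The algorithm knows neither $c$ nor $\eta$. A change of algorithm is necessary (Example 1), and the dependence on $c$, $\lambda^h$ and $1/\eta$ is essentially the best possible when $\beta$ is unrestricted (Theorem 4). The gain depends on the instance: the new bound brings nothing when every certificate is about as large as (1).

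Section II reviews earlier work and Section III fixes notation. Section IV presents Probe-HSVI and its analysis, followed by two extensions. One exploits advice on which actions to play, and the other has a bound that is uniform in $\gamma$. Section V proves the lower bound and Section VI concludes.

## II. Related Work

When a zs-SG is given explicitly, it can be solved by Shapley's iteration [3]. Approximating its values was shown in 2026 to take quasi-polynomial [4] and then polynomial time [5], even without discounting [6]. These algorithms process all states. We use one of them as a subroutine in Section IV-E. Sparse sampling [7] has a cost independent of the number of states, but its guarantees are statistical, whereas the bounds of HSVI are always valid.

The closest work besides [1] is that of Zhang and Sandholm [8], [9], who introduced certificates for extensive-form games. We adapt their notion to games with cycles. They observe in [8] that their optimistic search has no running-time bound in terms of the smallest certificate. Interleaving it with breadth-first search yields $O(b^c)$ expansions for total branching factor $b$, and they show that no bound subexponential in $c$ is possible. Their setting includes imperfect information and needs no slack $\eta$. For zs-SGs with slack, we lower the base to $\lambda$, cap the exponent at $D$, and show that both are tight.

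Comparing an algorithm with the cheapest certificate goes back at least to Charikar et al. [10], who found the optimal ratio for AND/OR trees. Cicalese and Laber [11] did so for all monotone Boolean functions. For deterministic single-agent problems, Levin tree search [12] bounds the search effort through the probability that a given policy assigns to a solution. Section IV-D is in that spirit.

Several of our tools are borrowed. Charging trajectories to the monotone progress of a bound is the classical analysis of real-time search [13], [14]. Making only one player optimistic appears in reinforcement learning [15]. Comparing a strategy with random play through likelihood ratios is used in [16], and guessing at random on an unknown small set is the idea behind color-coding [17]. To our knowledge, the resulting upper and lower bounds for zs-SGs are new.

## III. Background

### A. Stochastic Games

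A zs-SG has a finite state set $\mathcal S$, finite action sets $\mathcal A^1,\mathcal A^2$ of size at most $K$, transition probabilities $P_{a^1,a^2}(s'|s)$, rewards $r(s,a^1,a^2)$, a discount factor $\gamma\in(0,1)$ and an initial state $s_0$. Player 1 maximizes the expected discounted sum of rewards and Player 2 minimizes it. A state is *absorbing with value $v$* if it always loops with reward $(1-\gamma)v$.

For $V:\mathcal S\to\mathbb R$, write $P_{a^1,a^2}V(s)=\sum_{s'}P_{a^1,a^2}(s'|s)V(s')$ and define the matrix game

$$\Gamma^s(V)(a^1,a^2)=r(s,a^1,a^2)+\gamma P_{a^1,a^2}V(s).$$

Both notations extend bilinearly to mixed decisions. Let $\mathcal HV(s)$ be the value of $\Gamma^s(V)$. Let $\mathrm{NES}^i(\Gamma^s(V))$ be an optimal mixed decision of Player $i$ in this game, ties being broken by a fixed rule. The operator $\mathcal H$ is a monotone $\gamma$-contraction in max norm, whose fixed point is the value function $V^*$ [3].

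### B. Bounds and Updates

Functions $L$ and $U$ are *uniformly improvable* (UI) lower and upper bounds if $L\le\mathcal HL$ and $\mathcal HU\le U$. Iterating $\mathcal H$ then gives $L\le V^*\le U$. Throughout, the heuristics $L_0,U_0$ are UI, $W=\|U_0-L_0\|_\infty$, and $0<\epsilon<W$. We write $width(s)=U(s)-L(s)$.

The procedure $\mathrm{Update}(s)$ replaces $L(s)$ by $\mathcal HL(s)$ and $U(s)$ by $\mathcal HU(s)$. The new lower bound $L'$ satisfies $L\le L'\le\mathcal HL\le\mathcal HL'$, and symmetrically for $U$. Under any sequence of updates, $L$ therefore increases, $U$ decreases, and both remain UI.

### C. zsSG-HSVI

Call a pair $(s,\delta)$ *finished* if $width(s)\le\gamma^{-\delta}\epsilon$. zsSG-HSVI repeats the *trial* $\mathrm{RecursivelyTry}(s_0,0)$ until $(s_0,0)$ is finished. The call $\mathrm{RecursivelyTry}(s,\delta)$ returns at once if $(s,\delta)$ is finished. Otherwise it:

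1. updates $s$;
2. computes the optimistic decisions $d^1=\mathrm{NES}^1(\Gamma^s(U))$ and $d^2=\mathrm{NES}^2(\Gamma^s(L))$;
3. calls itself on $(s',\delta+1)$, where $s'$ maximizes $P_{d^1,d^2}(s'|s)\,[width(s')-\gamma^{-\delta-1}\epsilon]$ among successors of positive probability;
4. updates $s$ again.

Step 3 makes explicit the conventions needed by the convergence proof of [1]. The decisions of step 2 satisfy [1, Lemma 2]

$$\mathcal HU(s)-\mathcal HL(s)\le\gamma P_{d^1,d^2}(U-L)(s). \tag{2}$$

## IV. Algorithm and Convergence Proof

### A. Certificates

For $C\subseteq\mathcal S$, let $L^C$ be the solution $V$ of

$$V=\mathcal HV\ \text{ on } C,\qquad V=L_0\ \text{ outside } C.$$

For a stationary strategy $\sigma$ of Player 1, define $L^{C,\sigma}$ in the same way, with $\min_{a^2}\Gamma^s(V)(\sigma(s),a^2)$ in place of $\mathcal HV(s)$. Both are fixed points of monotone contractions. The first contraction maps $L_0$ above itself, maps $V^*$ below itself, and dominates the second. Hence

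$$L_0\le L^C\le V^*,\qquad L^{C,\sigma}\le L^C. \tag{3}$$

Moreover $L^{C,\sigma}=L^C$ if $\sigma(s)$ is optimal in $\Gamma^s(L^C)$ for all $s\in C$. The functions $U^C$ and $U^{C,\sigma}$ are defined symmetrically, from $U_0$ and a strategy of Player 2.

**Definition 1.** *An $\epsilon'$-certificate is a pair $(C^1,C^2)$ of sets of states with $U^{C^2}(s_0)-L^{C^1}(s_0)\le\epsilon'$. Its size is $\max(|C^1|,|C^2|)$.*

Certificates limit what any solver can do. Consider a possibly randomized algorithm that knows $\mathcal S,\mathcal A^1,\mathcal A^2,\gamma,s_0,L_0,U_0$. It may *expand* any state $s$, which reveals all rewards and transition probabilities at $s$. We call it *$\epsilon$-sound* if, on every game for which $L_0,U_0$ are UI, it almost surely returns an interval of length at most $\epsilon$ containing $V^*(s_0)$.

**Lemma 1.** *If an $\epsilon$-sound algorithm expands the set $E$, then almost surely $(E,E)$ is an $\epsilon$-certificate.*

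*Proof.* Fix one of the finitely many sets $E$. Make every $s\notin E$ absorbing with value $L_0(s)$. The heuristics remain UI, and the new game has value function $L^E$. Using $U_0(s)$ instead gives a game with value function $U^E$. A run that expands exactly $E$ is identical on all three games. Its interval thus almost surely contains both $L^E(s_0)$ and $U^E(s_0)$. □

### B. Action Selection

When both players are optimistic, each is drawn to what looks best for it, which may be far from what is easiest to prove.

**Example 1.** Let $\beta\ge2$, and let $\epsilon$ be small enough that $k=\lceil\log_\gamma(2\epsilon)\rceil-3\ge1$. Put $u=\gamma^k$, so that $\gamma^2u/2>\epsilon$. Consider the following game with $K=2$, in which unspecified rewards are zero.

- At $s_0$, Player 1 either moves to $p$, or collects $\gamma^2u/2$ and moves to $\bot$, which is absorbing with value 0.
- At $p$, Player 2 moves either to $z$, which is absorbing with value $u/2$, or to $x$.
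- State $x$ is the root of a complete $\beta$-ary tree of depth $k$ with uniform chance moves. Its leaves are absorbing with value 1.

The intervals $[L_0,U_0]$ are $[0,0]$ at $\bot$, $[u/2,1]$ at $z$, and $[0,1]$ elsewhere. They are UI. The pair $(\{s_0\},\{s_0,p,z\})$ is a 0-certificate of size 3, since both of its bounds equal $\gamma^2u/2$.

Run zsSG-HSVI. Until $z$ is updated, uniform improvability gives $U(s_0)\ge\gamma^2\min(U(z),U(x))\ge\gamma^2u$, so $width(s_0)>\epsilon$. It also shows that $L(x)$ is at most $u$ times the fraction of updated leaves. While this fraction is below $1/2$, we have $L(x)<L(z)$, and the optimistic Player 2 avoids $z$. A trial meets at most one leaf, so at least $\beta^k/2$ trials are needed.

To raise $L$ efficiently, we keep Player 2 optimistic and let Player 1 explore. A *probe of length $\ell$ for Player 1* is a random trajectory $s_0,\dots,s_\ell$, generated without any update, in which:

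- Player 2 draws its action from $\mathrm{NES}^2(\Gamma^s(L))$ at each step;
- Player 1 draws a uniform action on the first visit to a state, and repeats it whenever this probe returns there;
- the next state is drawn from $P$.

Equivalently, Player 1 follows a uniformly random pure stationary strategy. In a probe for Player 2 the roles are exchanged, and Player 1 plays $\mathrm{NES}^1(\Gamma^s(U))$.

Probe-HSVI performs rounds $n=1,2,\dots$ while $width(s_0)>\epsilon$. Round $n$ draws one probe of length $\ell_n=\lceil\log_{1/\gamma}n\rceil$ for each player, runs one trial of zsSG-HSVI, and then updates every state of the two probes.

### C. Convergence Proof

The next two lemmas are stated for Player 1. Their counterparts for Player 2 follow by exchanging the players and negating the rewards. Given any function $L\ge L_0$, write

$$\tau(s)=\mathrm{NES}^2(\Gamma^s(L)),\qquad res=(\mathcal HL-L)^+ .$$

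The first lemma plays the role of (2), with $U$ replaced by the bound that an unknown certificate would provide.

**Lemma 2.** *Let $C\subseteq\mathcal S$, let $\sigma$ be a stationary strategy of Player 1, and let $e=(L^{C,\sigma}-L)^+$. Then $e\le W$, and $e=0$ outside $C$. Moreover,*

$$e(s)\le res(s)+\gamma P_{\mu(s),\tau(s)}\,e(s)\qquad\text{for all } s\in C \tag{4}$$

*holds for $\mu=\sigma$, and also for some pure stationary strategy $\mu$.*

*Proof.* The first two claims follow from $L\ge L_0$, from $L^{C,\sigma}\le V^*\le U_0$, and from $L^{C,\sigma}=L_0$ outside $C$. For $s\in C$, the definitions of $L^{C,\sigma}$ and $\tau$ give

$$L^{C,\sigma}(s)\le\Gamma^s(L^{C,\sigma})(\sigma(s),\tau(s)),\qquad \mathcal HL(s)\ge\Gamma^s(L)(\sigma(s),\tau(s)).$$

Subtracting yields $L^{C,\sigma}(s)-\mathcal HL(s)\le\gamma P_{\sigma(s),\tau(s)}e(s)$. Adding $\mathcal HL(s)-L(s)\le res(s)$ and taking positive parts gives (4) for $\sigma$. The right-hand side of (4) is affine in $\mu(s)$, so some pure action maximizes it. □

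The second lemma shows that, as long as $L(s_0)$ lags behind a certificate, a probe finds residuals inside that certificate.

**Lemma 3.** *Let $C\subseteq\mathcal S$, $\ell\ge D\ge0$ and $h\ge\min(|C|,D)$. Let $X$ be the set of states of a probe of length $\ell$ for Player 1. Then*

$$L^C(s_0)-L(s_0)\le\gamma^{D+1}W+\frac{\lambda^h}{1-\gamma}\ \mathbb E\sum_{s\in C\cap X}res(s).$$

*Proof.* Choose $\sigma$ with $L^{C,\sigma}=L^C$, and take $e$ and a pure $\mu$ from Lemma 2. Let $\Pr_\mu$ and $\mathbb E_\mu$ refer to the play of $(\mu,\tau)$ from $s_0$, and let $\Pr$ refer to the probe.

Let $I_t$ be the indicator of $s_0,\dots,s_t\in C$. Since $e$ vanishes outside $C$, (4) gives

$$\mathbb E_\mu[I_te(s_t)]\le\mathbb E_\mu[I_t\,res(s_t)]+\gamma\,\mathbb E_\mu[I_{t+1}e(s_{t+1})].$$

Chaining these inequalities, with $e(s_0)=I_0e(s_0)$ and $e\le W$, we obtain

$$e(s_0)\le\gamma^{D+1}W+\mathbb E_\mu\sum_{t=0}^{D}\gamma^tI_t\,res(s_t).$$

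Let $F_{s,t}$ be the event that $I_t=1$ and that $s$ is visited for the first time at time $t$. On this event, all visits to $s$ together have discounted weight at most $\gamma^t/(1-\gamma)$. Therefore

$$e(s_0)\le\gamma^{D+1}W+\frac1{1-\gamma}\sum_{s\in C}res(s)\sum_{t=0}^D\gamma^t\,{\Pr}_\mu(F_{s,t}). \tag{5}$$

Now fix a state sequence $w=(s_0,\dots,s_t)$, and let $j\le t$ be the number of distinct states among $s_0,\dots,s_{t-1}$. The probe's pure strategy agrees with $\mu$ on these states with probability at least $K^{-j}$. Given this agreement, the probe starts with $w$ with probability $\Pr_\mu(w)$. Thus

$$\gamma^t\,{\Pr}_\mu(w)\le\gamma^tK^j\Pr(w)\le(\gamma K)^j\Pr(w)\le\lambda^j\Pr(w). \tag{6}$$

The sequences that make up $F_{s,t}$, for $t\le D$, have $j\le\min(|C|,D)\le h$. For fixed $s$, the events $F_{s,t}$ are disjoint and imply $s\in X$. The inner sum in (5) is therefore at most $\lambda^h\Pr(s\in X)$. □

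**Theorem 1.** *On a finite zs-SG with UI heuristics, Probe-HSVI returns UI bounds with $U(s_0)-L(s_0)\le\epsilon$. Its number of rounds $N$ has the following properties.*

*(i) On every run,*

$$N\le\sum_{\delta=0}^{\delta_{\max}-1}\min(\beta^\delta,|\mathcal S|).$$

*(ii) Let $0<\eta\le\epsilon$ and $c\ge1$, and suppose that the game has an $(\epsilon-\eta)$-certificate of size at most $c$. Put $D=\lceil\log_\gamma(\eta/(2W))\rceil$ and $h=\min(c,D)$. Then*

$$\mathbb E N\le B:=\frac{4cW\lambda^h}{(1-\gamma)^2\eta},$$

*and $\Pr(N>j\lceil2B\rceil)\le2^{-j}$ for every integer $j\ge1$.*

*Proof.* (i) This is the argument of [1], [2], counting pairs instead of tree nodes. All pairs of depth at least $\delta_{\max}$ are finished, so every trial ends. Each trial starts with $(s_0,0)$ unfinished. Let $(s,\delta)$ be the last pair that it finds unfinished.

The successor selected at $s$ is finished at depth $\delta+1$. By the selection rule, so is every successor of positive probability under $(d^1,d^2)$. The bounds do not change between steps 2 and 4 of this call, so by (2) step 4 finishes $(s,\delta)$. Widths never increase, so each round finishes a new pair for good. At most $\min(\beta^\delta,|\mathcal S|)$ states occur at depth $\delta$, which proves (i). The returned bounds are UI by Section III-B.

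(ii) Let $(C^1,C^2)$ be the certificate and define

$$\Phi=\sum_{s\in C^1}(V^*-L)(s)+\sum_{s\in C^2}(U-V^*)(s).$$

This quantity lies in $[0,2cW]$ and never increases.

Suppose that a round $n\ge2W/\eta$ is executed, so that $\ell_n\ge D$. Condition on the past, and let $L,U$ be the bounds at the start of the round. By monotonicity of $\mathcal H$, every probed state $s$ ends the round with a lower bound of at least $\mathcal HL(s)$ and an upper bound of at most $\mathcal HU(s)$. Add the inequality of Lemma 3 for $C^1$ to its counterpart for $C^2$. The expected decrease of $\Phi$ in this round is then at least

$$\frac{1-\gamma}{\lambda^h}\Big[\big(U(s_0)-L(s_0)\big)-\big(U^{C^2}(s_0)-L^{C^1}(s_0)\big)-2\gamma^{D+1}W\Big].$$

The first difference exceeds $\epsilon$, the second is at most $\epsilon-\eta$, and $2\gamma^{D+1}W\le\gamma\eta$. The expected decrease is thus at least $\theta=(1-\gamma)^2\eta/\lambda^h$.

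Summing over rounds gives $\theta\sum_{n\ge2W/\eta}\Pr(N\ge n)\le2cW$. Hence

$$\mathbb EN\le\frac{2W}{\eta}+\frac{2cW}{\theta}\le B.$$

The same argument bounds by $B$ the expected number of remaining rounds, given any history of completed rounds. By Markov's inequality, each further block of $\lceil2B\rceil$ rounds ends the run with conditional probability at least $1/2$. □

Algorithm 1 gives the whole procedure. Round $n$ performs at most $2\delta_{\max}+2\ell_n+2$ updates.

**Algorithm 1:** Probe-HSVI

```
Fct ProbeHSVI(ε)
    (L, U) ← (L0, U0);  n ← 0
    while width(s0) > ε do
        n ← n + 1;  ℓ ← ⌈log_{1/γ} n⌉
        X ← Probe(1, ℓ) ∪ Probe(2, ℓ)
        RecursivelyTry(s0, 0)
        foreach s ∈ X do Update(s)
    return (L, U)

Fct Probe(i, ℓ)
    s ← s0;  X ← {s0};  choice ← empty table
    repeat ℓ times
        if choice[s] is undefined then draw it uniformly in A^i
        if i = 1 then  a1 ← choice[s];  draw a2 from NES²(Γ^s(L))
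        else           a2 ← choice[s];  draw a1 from NES¹(Γ^s(U))
        draw s' from P_{a1,a2}(·|s);  s ← s';  X ← X ∪ {s}
    return X
```

*Comparison with zsSG-HSVI:* The bound in (i) is at most both (1) and $|\mathcal S|\delta_{\max}$, and its proof also applies to zsSG-HSVI. Part (ii) separates the two algorithms. In Example 1 with a fixed $\epsilon<1/2$, zsSG-HSVI is exponential in $1/(1-\gamma)$, whereas $B$ is quadratic. Take $\beta=2$ and the parameters $\gamma=0.95$, $\epsilon=0.001$ of the experiments in [1]. Then zsSG-HSVI needs at least $2^{118}$ trials, while $B<4\cdot10^7$.

By Lemma 1, part (ii) applies whenever some $(\epsilon-\eta)$-sound algorithm solves the game with at most $c$ expansions. That algorithm may even be tailored to the game.

### D. Exploiting Advice

Suppose that each player $i$ comes with a stationary *advice* strategy $\pi^i$, for instance a learned one. In an *advised probe* for Player $i$, this player draws a fresh action from $\pi^i(\cdot|s)$ at each step, and the opponent remains optimistic.

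**Theorem 2.** *Let each round also draw one advised probe of length $\ell_n$ per player, handled like the other probes. Then Theorem 1 still holds. Suppose further that sets $C^1,C^2$ of size at most $c$ and stationary strategies $\sigma^1,\sigma^2$ satisfy*

$$U^{C^2,\sigma^2}(s_0)-L^{C^1,\sigma^1}(s_0)\le\epsilon-\eta,$$

*and that $\sigma^i(a|s)\le\kappa\,\pi^i(a|s)$ for all $i$, $s\in C^i$ and $a\in\mathcal A^i$. Then (ii) also holds with $\lambda^h$ replaced by $\max(1,\gamma\kappa)^D$.*

*Proof.* Additional updates do not affect the proof of Theorem 1. For the second claim, repeat the proof of Lemma 3 for the advised probe, with $e=(L^{C^1,\sigma^1}-L)^+$ and $\mu=\sigma^1$, as Lemma 2 allows. A transition from a state of $C^1$ is at most $\kappa$ times as likely under $(\sigma^1,\tau)$ as under $(\pi^1,\tau)$. For sequences in $C^1$ with $t\le D$, inequality (6) thus becomes

$$\gamma^t\,{\Pr}_\mu(w)\le\max(1,\gamma\kappa)^D\Pr(w).$$

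Player 2 is symmetric, and the rest of the proof of (ii) is unchanged. □

When $\kappa\le1/\gamma$, the bound is $4cW/((1-\gamma)^2\eta)$, with no exponential factor. The sets $C^i$ still need not be known.

Advice can also be derived from the heuristics. Define the decisions that they leave plausible for Player 1,

$$Y^1(s)=\Big\{d^1:\ \min_{a^2}\Gamma^s(U_0)(d^1,a^2)\ge\mathcal HL_0(s)\Big\}.$$

Following Shtarkov's normalized maximum likelihood [18], set

$$\kappa^1(s)=\sum_{a}\max_{d^1\in Y^1(s)}d^1(a)\in[1,K],\qquad \pi^1(a|s)=\frac{\max_{d^1\in Y^1(s)}d^1(a)}{\kappa^1(s)}.$$

Proceed symmetrically for Player 2. This costs one linear program per action at each visited state.

**Corollary 1.** *With this advice, (ii) holds for every $(\epsilon-\eta)$-certificate $(C^1,C^2)$ of size at most $c$ with $\lambda^h$ replaced by $\max(1,\gamma\kappa)^D$, where $\kappa\ge1$ is any upper bound on $\kappa^i(s)$ for $i\in\{1,2\}$ and $s\in C^i$.*

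*Proof.* Let $\sigma^1(s)$ be optimal in $\Gamma^s(L^{C^1})$. By (3),

$$\min_{a^2}\Gamma^s(U_0)(\sigma^1(s),a^2)\ge\mathcal HL^{C^1}(s)\ge\mathcal HL_0(s).$$

Hence $\sigma^1(s)\in Y^1(s)$, and so $\sigma^1(a|s)\le\kappa^1(s)\pi^1(a|s)$. The same holds for Player 2, and Theorem 2 applies. □

### E. Discount Factors Close to One

The factors $1/(1-\gamma)$ can be avoided by solving the expanded part of the game in each round. We use the following result, which builds on [5].

> [6, Th. 1.1(1)]. Given a zs-SG with rational transition probabilities and rewards in $[0,1]$, an integer $M\ge1$ in binary and an integer $a$ in unary, the normalized values $(1-\gamma)V^*$ for $\gamma=1-2^{-M}$ can be approximated within $2^{-a}$ in deterministic polynomial time.

Any rational $\gamma$ reduces to this case. One picks $\gamma'=1-2^{-M}\ge\gamma$, diverts probability $1-\gamma/\gamma'$ of each transition to an absorbing state of value 0, and rescales the rewards affinely.

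The *re-solving variant* takes $\epsilon$ and $\eta\in(0,\epsilon]$ as inputs and sets $\zeta=(1-\gamma)\eta/4$. Starting from $E=\emptyset$, it repeats two steps.

1. Compute $L$ and $U$ with $\max(L_0,L^E-\zeta)\le L\le L^E$ and $U^E\le U\le\min(U_0,U^E+\zeta)$. If $width(s_0)\le\epsilon$, return $[L(s_0),U(s_0)]$.
2. For each player, sample the first state outside $E$, if any, of a probe of unlimited length. Then expand these states and add them to $E$.

**Theorem 3.** *The re-solving variant is $\epsilon$-sound. If the game has an $(\epsilon-\eta)$-certificate of size at most $c\ge1$, it expands at most $8cW\lambda^c/\eta\le 8cWK^c/\eta$ states in expectation, for every $\gamma\in(0,1)$.*

*Suppose further that all data are rational, and that $\gamma$, $\epsilon$, $\eta$ and the outcome of each expansion (including the heuristics of the state and of its successors) take at most $I$ bits. With expansions supplied by an oracle, the expected running time is polynomial in $I$ and $cW\lambda^c/\eta$.*

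*Proof.* On $E$ we have $\mathcal HL\le\mathcal HL^E=L^E$, so $res\le\zeta$. Take $e=(L^{C^1}-L)^+$ and a pure $\mu$ from Lemma 2. Let $T$ be the first time at which the play of $(\mu,\tau)$ is outside $C^1\cap E$. Iterating (4) up to time $T$ gives

$$e(s_0)\le\frac{\zeta}{1-\gamma}+W\,\mathbb E_\mu\big[\gamma^T\,\mathbf 1\{T<\infty,\ s_T\in C^1\setminus E\}\big].$$

Let $q^i$ be the probability that step 2 samples a state of $C^i$ for Player $i$. Inequality (6) holds for sequences of any length, here with $j\le c$. Hence

$$L^{C^1}(s_0)-L(s_0)\le\eta/4+W\lambda^cq^1 .$$

Adding the symmetric inequality shows that $q^1+q^2\ge\eta/(2W\lambda^c)$ whenever step 2 is executed. The quantity $|C^1\setminus E|+|C^2\setminus E|$ starts at $2c$ or less and decreases by at least $q^1+q^2$ in expectation. As in Theorem 1, step 2 is therefore executed at most $4cW\lambda^c/\eta$ times in expectation, with a geometric tail. Each execution expands at most two states.

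Since $(\mathcal S,\mathcal S)$ is a 0-certificate, the variant halts almost surely on every game. Its interval is valid by (3).

For the running time, $L^E$ and $U^E$ are the value functions of games on $E$ and its successors, the latter being made absorbing when outside $E$. Step 1 approximates them within $\zeta/2$ by the cited result, shifts by $\zeta/2$, and clips to the heuristics. Step 2 draws the pure strategy on $E$ and finds the optimistic decisions by linear programming. It then obtains the exit probabilities of the resulting Markov chain by linear algebra, and samples from them. The $n$-th repetition thus takes expected time polynomial in $n$ and $I$, and the geometric tail gives the claim. □

### F. Policy Execution

Probe-HSVI yields strategies in the same way as zsSG-HSVI. If Player 1 plays $\mathrm{NES}^1(\Gamma^s(L))$ in each state $s$, then the expectation of $r+\gamma L(s')$ is at least $\mathcal HL(s)\ge L(s)$ against every reply. Summing over time, Player 1 secures $L(s_0)$. Likewise, $\mathrm{NES}^2(\Gamma^s(U))$ holds the payoff to at most $U(s_0)$. The two strategies form an $\epsilon$-equilibrium from $s_0$ on every run.

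## V. Lower Bound

We now show that the bound of Theorem 1(ii) is nearly optimal among bounds that do not involve $\beta$ or $|\mathcal S|$. Fix $K\ge2$, an integer $c\ge6$, and $0<\eta\le\epsilon\le\gamma^5W/2$. Then $D\ge6$, and so $h\ge6$. By scaling we take $W=1$.

### A. Setup

*a) Parameters:* Let $d=h-6$ if $\gamma K\ge1$, and $d=0$ otherwise, so that $(\gamma K)^d=\lambda^{h-6}$. Put

$$m=\Big\lfloor\frac{c-4}{d+2}\Big\rfloor,\quad \nu=\Big\lfloor\frac{2\gamma^{d+5}}{\eta}\Big\rfloor,\quad Q=K^d\nu,\quad g=\frac{\gamma^{d+2}}{\nu},\quad y=\frac{\epsilon-\eta}{\gamma^2}+2g .$$

Both $m$ and $\nu$ are at least 1, because $d+2\le h-4\le c-4$ and $\gamma^{d+5}\ge\gamma^{D-1}>\eta/2$. Using $x/2\le\lfloor x\rfloor\le x$ for $x\ge1$, and $c\ge h$, we get

$$m\ge\frac{c}{2h},\qquad Q\ge\frac{\gamma^5\lambda^{h-6}}{\eta},\qquad \frac{\eta}{2\gamma}\le\gamma^2g\le\frac\eta\gamma . \tag{7}$$

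It follows that $\gamma^2y\le2\epsilon/\gamma\le\gamma^4$, so $2g\le y<1$. Let $M=\lceil mQ/(1-y)\rceil$.

*b) Games:* A *haystack* for Player $i$ is a complete $K$-ary tree of depth $d$ in which Player $i$ chooses the child. Each node of depth $d$ leads uniformly at random to $\nu$ absorbing leaves of its own, which makes $Q$ leaves in total. At most one leaf is *marked*. A marked leaf has value $+1$ if $i=1$ and $-1$ if $i=2$, and the other leaves have value 0. There are also $M$ absorbing *fillers*, each of value 0 or 1, and an absorbing state $\bot$ of value 0.

- At $s_0$, Player 2 moves to $p$ or to $q$.
- At $p$, Player 1 moves to $x^1$ or to a uniformly random filler.
- At $q$, Player 1 either collects $\gamma y$ and moves to $x^2$, or collects $\gamma(y-g)$ and moves to $\bot$.
- At $x^i$, chance moves uniformly to the root of one of $m$ haystacks for Player $i$.

Other rewards are zero, and spare actions duplicate existing ones. If $k^i$ haystacks of Player $i$ carry a mark and the fillers have average value $f$, then

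$$V^*(s_0)=\gamma^2\min\Big\{\max\Big(\frac{gk^1}{m},\,f\Big),\ y-\frac{gk^2}{m}\Big\}. \tag{8}$$

*c) Heuristics:* The intervals $[L_0,U_0]$ are $[0,0]$ at $\bot$, $[-1,0]$ at $x^2$ and in its haystacks, and $[0,1]$ elsewhere. They are UI for every choice of marks and filler values. At $q$ this follows from $0\le y-g\le y<1$, and at the other states it is immediate.

### B. Result

**Theorem 4.** *Let $K\ge2$, $c\ge6$, $\gamma\in(0,1)$ and $0<\eta\le\epsilon\le\gamma^5W/2$. For every $\epsilon$-sound algorithm, there is a finite turn-based zs-SG with $K$ actions per player, UI heuristics at distance $W$, and an $(\epsilon-\eta)$-certificate of size at most $c$, on which the expected number of expanded states is at least*

$$\frac{(1-\gamma)\gamma^5}{2h\lambda^6}\cdot\frac{cW\lambda^h}{\eta}.$$

*Proof.* Give all fillers value 0. Mark one leaf in each haystack, uniformly and independently.

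*Every such game has a small certificate.* Let $C^i$ consist of $s_0,p,q,x^i$ and the paths from the roots of Player $i$'s haystacks to their marks. Then $|C^i|\le4+m(d+2)\le c$. Backward induction gives $L^{C^1}(x^1)=g$ and $U^{C^2}(x^2)=-g$. Since $y-g\ge g$,

$$L^{C^1}(s_0)=\gamma^2g,\qquad U^{C^2}(s_0)\le\gamma^2(y-g)=\gamma^2g+\epsilon-\eta .$$

*The algorithm must expand many fillers or many marks.* Suppose that it expands $Z$ fillers and $k^i$ marked leaves of Player $i$, and let $k=k^1+k^2$. Assume that $Z<mQ$. The run is unchanged on two other games.

In the first, all unexpanded marks are erased. By (8), its value is at most $\gamma^2gk^1/m$. In the second, these marks are erased and all unexpanded fillers receive value 1. Then $f=1-Z/M\ge y$, and its value is $\gamma^2(y-gk^2/m)$.

The family of games is finite, so soundness gives almost surely $\gamma^2(y-gk/m)\le\epsilon$. This means $\gamma^2g\,(2-k/m)\le\eta$, and (7) yields $k\ge2(1-\gamma)m$. Whether or not $Z<mQ$, we conclude that almost surely

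$$Z+Qk/2\ge(1-\gamma)mQ. \tag{9}$$

*Each mark costs $Q/2$ expansions on average.* Fix a haystack, the marks of the other haystacks, and the algorithm's random choices. Let $j$ be the number of leaves of this haystack that the algorithm expands when it contains no mark. When a mark is present, the run is the same until the mark is expanded. A uniform mark is therefore found with probability $j/Q$, and the expected number of leaves expanded in this haystack is at least

$$\frac{(1+\dots+j)+(Q-j)j}{Q}\ge\frac j2=\frac Q2\cdot\frac jQ .$$

Averaging over what was fixed and summing over haystacks, the expected number of expanded leaves is at least $Q\,\mathbb E[k]/2$.

Leaves and fillers are distinct states, so by (9) the expected number of expansions is at least $(1-\gamma)mQ$. Some placement of the marks attains at least this average, and (7) gives the stated bound. □

The bound $B$ of Theorem 1 exceeds this lower bound by the factor $8h\lambda^6/(\gamma^5(1-\gamma)^3)$. For fixed $K$ and $\gamma$, the tail bound of Theorem 1 shows that Probe-HSVI performs $O(B\log B)$ updates and expansions in expectation. In the range of Theorem 4, the optimal worst-case number of expansions is therefore $cW\lambda^h/\eta$, up to a factor $O(\log(cW/\eta))$ on either side. When $c\ge D$, this quantity is of order

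$$c\,(W/\eta)^{\max\{1,\ \log K/\log(1/\gamma)\}} .$$

Letting $\eta\to0$ in Theorem 4 also shows that slack is needed. An $\epsilon$-certificate of size $c$ implies no bound in terms of $c$, $K$, $\gamma$, $\epsilon$ and $W$ alone.

## VI. Conclusion and Future Work

For finite discounted zs-SGs with UI heuristics, adding two probes to each trial of zsSG-HSVI preserves its guarantee. It also bounds the expected effort in terms of the smallest certificate for a slightly better accuracy, independently of the numbers of states and successors. In the range of Theorem 4, no sound algorithm improves this bound by more than polynomial factors in the worst case. Several questions remain.

*a) Remaining Factors:* The upper and lower bounds differ by powers of $h$, $\lambda$, $1/\gamma$ and $1/(1-\gamma)$. The hard games also use large chance nodes, so the exact trade-off for a given $\beta$ is open.

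*b) Experiments:* This study is theoretical. The practical value of probes, and of the advice of Corollary 1, remains to be measured, for instance on the benchmarks of [1].

*c) Undiscounted Games:* The expansion bound of Theorem 3 is uniform in $\gamma$, which suggests an extension to limit-average payoffs. An efficient version would need the opponent's optimistic strategy, whereas [6] provides values only.
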